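# A DIRECT PROOF OF GLOBAL CONVERGENCE FOR AN ADAPTIVE REGULARIZED QUASI-NEWTON METHOD WITH DIMINISHING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruan and Yang proved that their adaptive regularized quasi-Newton method drives the gradient to zero. Their theorem concerns an objective that is bounded below and has a Lipschitz gradient. It requires bounded model Hessians, gradient errors that tend to zero, and function errors dominated by a summable relaxation of the acceptance test. We give a short, self-contained proof of this theorem with no additional hypothesis. The regularization parameter may be unbounded, but after multiplication by a weight that vanishes at small gradients, it satisfies a contractive linear recursion. Convergence follows directly, without a preliminary lim inf theorem or an estimate of the length of the path of iterates. Under the same hypotheses, the recursion also gives $O(1/\epsilon^2)$ complexity when the gradient errors are $O(k^{-1/2})$.

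*Mathematics subject classification:* 90C30, 65K05.

*Key words:* Inexact first-order information, Regularization, Quasi-Newton method, Global convergence.

## 1. Introduction

We are concerned with the unconstrained problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

in which $f$ is smooth but $f$ and $g=\nabla f$ can only be evaluated approximately. Carter [1] analyzed trust region methods with relative errors in the gradient, and Sun and Nocedal [13] handled bounded noise by relaxing the acceptance ratio. Building on adaptive regularization [2, 5], Ruan and Yang [11] designed a quasi-Newton method for (1.1), called adaQN. Their main global convergence result [11, Theorem 3.3] states that $g(x_k)\to0$ when the errors diminish suitably. Its hypotheses are listed in Section 3.

The usual proof of such a result has two stages, which go back to Powell [8] and Thomas [14]; see [3, Section 6.4]. One first shows that $\liminf\|g(x_k)\|=0$. One then excludes oscillation by summing the step lengths between an iterate with a large gradient and the next iterate with a small one. This route is taken in [2, 6] and in the recent framework of Rieussec and Bastin [9]. The proof in [11] also follows it, and needs a third argument for the case of finitely many accepted steps. The two stages can be merged, as Shultz, Schnabel and Byrd [12] do by working in a ball around a nonstationary iterate (see also [7]). The ball argument still has to sum the step lengths and to treat iterates that never leave the ball.

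A shorter route is available when every accepted step decreases $f$ by a fixed multiple of $\|g(x_k)\|^2$, as in gradient descent. With exact data, this holds if the trust region radius is tied to the gradient norm [4], [10, Corollary 3.3], or if a quadratic regularization parameter $\sigma_k$ stays bounded. For adaQN, boundedness of $\sigma_k$ is proved in [11, Lemma 3.4] under a relative error condition. It can fail under the hypotheses of the global convergence theorem (Remark 3.2).

We show that the shorter route remains open. For $\epsilon>0$, put

$$w_k=\sigma_k\left(1-\frac{\epsilon}{\max\{\|g(x_k)\|,\epsilon\}}\right).$$

Once the gradient error is at most $\epsilon/5$, a calculation on a single iteration gives $w_{k+1}\le a_1w_k+\text{const}$ with $a_1<1$. Hence $\sigma_k$ is bounded on the set of all iterations with $\|g(x_k)\|\ge2\epsilon$, whatever happens between them. The gradient descent argument then shows that this set is finite. The recursion replaces the three arguments by contradiction in [11, Theorems 3.1–3.3], and we are not aware of an earlier use of it. The other two ingredients, an acceptance criterion and a telescoping sum, are standard and also appear in [11]. We prove both.

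Section 2 recalls the algorithm. Section 3 contains the proof and two by-products, and Section 4 concludes. The rate and bounded-error results in [11, Theorems 3.4–3.7] have different hypotheses and are not reproved here.

## 2. Problem and Algorithm

All norms are 2-norms, and $g_k:=g(x_k)$. At iteration $k$ the method has access to an approximate function $f_{\delta_k}$ and an approximate gradient $\tilde g_k$, with

$$|f_{\delta_k}(x)-f(x)|\le\delta_k,\qquad \|\tilde g_k-g_k\|\le\eta_k. \tag{2.1}$$

The trial step $d_k$ is the stationary point of the model

$$m_k(d)=f_{\delta_k}(x_k)+\tilde g_k^\top d+\tfrac12d^\top(B_k+\sigma_kI)d.$$

Thus $(B_k+\sigma_kI)d_k=-\tilde g_k$, and the predicted reduction is

$$p_k:=m_k(0)-m_k(d_k)=-\tfrac12\tilde g_k^\top d_k. \tag{2.2}$$

**Algorithm 2.1** (adaQN [11]).

**Require:** $x_0$, $\sigma_0>0$, $B_0\succ0$, $t>0$, $\tau\in(0,1)$, $0<c_1<c_2<1$, $0<a_0<a_1<1<a_2<a_3$, non-negative sequences $\{\delta_k\}$ and $\{\eta_k\}$, and a positive sequence $\{\zeta_k\}$.

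For $k=0,1,\dots$:

1. Solve $(B_k+\sigma_kI)d_k=-\tilde g_k$. As long as the test
$$-\tilde g_k^\top d_k\ge\tau\|\tilde g_k\|\,\|d_k\| \tag{2.3}$$
fails, multiply $\sigma_k$ by $a_3$ and solve again.

2. Compute
$$\rho_k=\frac{f_{\delta_k}(x_k)-f_{\delta_k}(x_k+d_k)+t\zeta_k}{p_k+t\zeta_k}.$$

3. If $\rho_k\ge c_1$, set $x_{k+1}=x_k+d_k$ and obtain $B_{k+1}$ by the BFGS update. Otherwise set $x_{k+1}=x_k$ and $B_{k+1}=B_k$.

4. Choose
$$\sigma_{k+1}\in\begin{cases}[a_0\sigma_k,a_1\sigma_k],&\rho_k\ge c_2,\\ \{\sigma_k\},&c_1\le\rho_k<c_2,\\ [a_2\sigma_k,a_3\sigma_k],&\rho_k<c_1.\end{cases}$$

We study the infinite sequence generated without a stopping test. From now on, $\sigma_k$ and $d_k$ denote the values at the end of step 1. In particular, $\sigma_{k+1}$ may exceed the value chosen in step 4. By (2.3) we have $p_k\ge0$, so the denominator of $\rho_k$ is positive. The set of accepted iterations is $\mathbb S:=\{k:\rho_k\ge c_1\}$.

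## 3. Convergence Analysis

The following assumptions are those of [11], except that we do not need a minimizer to exist.

**Assumption 3.1.** *The function $f$ is continuously differentiable, and $f_*:=\inf f>-\infty$.*

**Assumption 3.2.** *There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.*

**Assumption 3.3.** *The matrices $B_k$ are symmetric and satisfy $\|B_k\|\le\kappa$ for some $\kappa>0$. The linear systems in step 1 are nonsingular.*

The BFGS formula itself plays no role. As in [11, (3.9) and (3.10)], the parameters are required to satisfy

$$t(1-c_2)\ge2,\qquad \zeta_k\ge\delta_k\quad\forall k. \tag{3.1}$$

Define

$$\bar\sigma:=\max\left\{3\kappa+2L,\ \frac{1+\tau}{1-\tau}\,\kappa\right\}.$$

If $\sigma>0$ and $(B_k+\sigma I)d=-\tilde g_k$, then Assumption 3.3 gives

$$(\sigma-\kappa)\|d\|\le\|\tilde g_k\|\le(\sigma+\kappa)\|d\|,\qquad -\tilde g_k^\top d\ge(\sigma-\kappa)\|d\|^2. \tag{3.2}$$

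For $\sigma\ge\bar\sigma$ we have $\sigma-\kappa\ge\tau(\sigma+\kappa)$, so (3.2) implies (2.3). Consequently step 1 terminates, and

$$\text{if step 1 of iteration }k\text{ changes the parameter, then }\sigma_k<a_3\bar\sigma. \tag{3.3}$$

The first lemma is the usual acceptance criterion; compare [11, Lemma 3.3].

**Lemma 3.1.** *Let Assumptions 3.1–3.3 and (3.1) hold. If $\sigma_k\ge\bar\sigma$ and $\|g_k\|\ge5\eta_k$, then $\rho_k\ge c_2$.*

*Proof.* By (2.1) and (3.2), $4\eta_k\le\|\tilde g_k\|\le(\sigma_k+\kappa)\|d_k\|$. Since $\sigma_k\ge3\kappa+2L$,

$$\eta_k\|d_k\|+\frac L2\|d_k\|^2\le\frac{\sigma_k+\kappa+2L}{4}\|d_k\|^2\le\frac{\sigma_k-\kappa}{2}\|d_k\|^2\le p_k.$$

The Lipschitz continuity of $g$ and (2.2) now give

$$f(x_k)-f(x_k+d_k)\ge-g_k^\top d_k-\frac L2\|d_k\|^2\ge2p_k-\eta_k\|d_k\|-\frac L2\|d_k\|^2\ge p_k.$$

By (2.1) and (3.1), the numerator of $\rho_k$ is therefore at least $p_k+(t-2)\zeta_k\ge c_2(p_k+t\zeta_k)$. □

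For a given $\epsilon>0$, let

$$\gamma_k:=\max\{\|g_k\|,\epsilon\},\qquad w_k:=\sigma_k\left(1-\frac{\epsilon}{\gamma_k}\right),$$

so that $0\le w_k\le\sigma_k$. The weight is suggested by Lemma 3.1. A large $\sigma_k$ can fail to shrink only where the gradient is small, and there the weight is zero.

**Lemma 3.2.** *Let Assumptions 3.1–3.3 and (3.1) hold. If $5\eta_k\le\epsilon$, then*

$$w_{k+1}\le a_1w_k+a_3\bar\sigma. \tag{3.4}$$

*Proof.* Since $w_{k+1}\le\sigma_{k+1}$, we may assume that $\sigma_{k+1}>a_3\bar\sigma$. By (3.3), $\sigma_{k+1}$ is then the value chosen in step 4. Hence $q:=\sigma_{k+1}/\sigma_k\le a_3$ and $\sigma_k>\bar\sigma\ge3\kappa$. From (3.2),

$$\sigma_k\|d_k\|\le\tfrac32\|\tilde g_k\|\le\tfrac32(\gamma_k+\eta_k)\le2\gamma_k.$$

Whether or not the step is accepted, $|\gamma_{k+1}-\gamma_k|\le L\|d_k\|$. As $\epsilon\le\gamma_{k+1}$, we obtain

$$w_{k+1}=q\left(w_k+\frac{\epsilon}{\gamma_{k+1}}\cdot\frac{\sigma_k(\gamma_{k+1}-\gamma_k)}{\gamma_k}\right)\le q(w_k+2L)\le qw_k+a_3\bar\sigma.$$

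If $\|g_k\|\le\epsilon$, then $w_k=0$. Otherwise Lemma 3.1 applies and gives $q\le a_1$. In both cases (3.4) follows. □

### 3.1. Global convergence for diminishing errors

**Assumption 3.4.** *The sequences satisfy $\eta_k\to0$ and $\sum_{k\ge0}\zeta_k<\infty$.*

We can now prove [11, Theorem 3.3].

**Theorem 3.1.** *Let Assumptions 3.1–3.4 and (3.1) hold. Then $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* For $k\in\mathbb S$, the inequality $\rho_k\ge c_1$, together with (2.1) and (3.1), gives

$$c_1p_k\le f(x_k)-f(x_{k+1})+(t+2)\zeta_k.$$

Since $x_{k+1}=x_k$ for $k\notin\mathbb S$, summation yields

$$c_1\sum_{k\in\mathbb S}p_k\le D:=f(x_0)-f_*+(t+2)\sum_{k\ge0}\zeta_k<\infty. \tag{3.5}$$

Fix $\epsilon>0$, and choose $K$ such that $5\eta_k\le\epsilon$ for all $k\ge K$. By (3.4) and $a_1<1$, the sequence $\{w_k\}_{k\ge K}$ has an upper bound $W$. It suffices to show that

$$\mathbb K:=\{k\ge K:\|g_k\|\ge2\epsilon\}$$

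is finite. For $k\in\mathbb K$ we have $\sigma_k\le2w_k\le2W$ and $\|\tilde g_k\|\ge\epsilon$. Hence (2.2), (2.3) and (3.2) give

$$p_k\ge\frac{\tau\|\tilde g_k\|^2}{2(\sigma_k+\kappa)}\ge\frac{\tau\epsilon^2}{2(2W+\kappa)},\qquad k\in\mathbb K. \tag{3.6}$$

By (3.5), the set $\mathbb K\cap\mathbb S$ is finite.

If $k\in\mathbb K\setminus\mathbb S$, then $k+1\in\mathbb K$ and $\sigma_{k+1}\ge a_2\sigma_k$. Such a run of rejections must end, because $\sigma_k\le2W$ on $\mathbb K$. Every element of $\mathbb K$ is therefore bounded above by an element of $\mathbb K\cap\mathbb S$, and $\mathbb K$ is finite. □

Theorems 3.1 and 3.2 of [11] are immediate consequences. Indeed, $\liminf\|g_k\|=0$, and if $\mathbb S$ is finite, then the iterates are eventually constant and their gradient is zero.

**Remark 3.1.** The proof uses (3.5) only to know that, for each $c>0$, finitely many accepted steps have $p_k\ge c$. The path-length arguments described in Section 1 use the convergence of the series itself.

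**Remark 3.2.** The weight cannot be omitted, since $\{\sigma_k\}$ may be unbounded under the hypotheses of Theorem 3.1. Take $n=1$, $f(x)=x^2/2$, $x_0=0$, $B_0=1$, $\delta_k=0$, $t=2/(1-c_2)$ and

$$\tilde g_k=\eta_k=\frac1{k+1},\qquad \zeta_k=\frac{\eta_k^2}{2t(1+a_3^k\sigma_0)^2}.$$

Use the factor $a_3$ after each rejection. By induction, $x_k=0$, $\sigma_k=a_3^k\sigma_0$ and $\rho_k=0$ for every $k$.

### 3.2. Convergence rate for diminishing errors

The $O(1/\epsilon^2)$ bound in [11, Theorem 3.4] assumes that the errors are small relative to the gradient. Lemma 3.2 gives a bound for absolute errors as well. The count of rejected steps below is the standard one, also used in [11].

**Theorem 3.2.** *Let Assumptions 3.1–3.4 and (3.1) hold, and suppose that $\eta_k=O(k^{-1/2})$. Then, as $\epsilon\to0$, the first index $k$ with $\|g_k\|<2\epsilon$ is $O(1/\epsilon^2)$.*

*Proof.* There is an integer $K_0=O(1/\epsilon^2)$ such that $5\eta_k\le\epsilon$ for all $k\ge K_0$. Step 4 and (3.3) give $\sigma_{k+1}\le a_3\max\{\sigma_k,\bar\sigma\}$, so $w_{K_0}\le a_3^{K_0}\max\{\sigma_0,\bar\sigma\}$. Fix a positive integer $r$ with $a_1^ra_3\le1$, and put $K=(r+1)K_0$. For $k\ge K$, iterating (3.4) yields

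$$w_k\le a_1^{k-K_0}w_{K_0}+\frac{a_3\bar\sigma}{1-a_1}\le W:=\max\{\sigma_0,\bar\sigma\}+\frac{a_3\bar\sigma}{1-a_1}.$$

This $W$ is independent of $\epsilon$. By (3.5) and (3.6), the number $N$ of accepted iterations with $\|g_k\|\ge2\epsilon$ satisfies

$$N\le K+\frac{2D(2W+\kappa)}{c_1\tau\epsilon^2}=O(1/\epsilon^2).$$

Now let $k\ge K$, and suppose that $\|g_j\|\ge2\epsilon$ for all $j\le k$. An accepted iteration multiplies the parameter by at least $a_0$, and a rejected one multiplies it by at least $a_2$. Hence

$$2W\ge\sigma_k\ge\sigma_0\,a_2^k\,(a_0/a_2)^N.$$

It follows that $k\le N\log_{a_2}(a_2/a_0)+\log_{a_2}(2W/\sigma_0)=O(1/\epsilon^2)$. □

### 3.3. Asymptotic accuracy for bounded gradient errors

If the gradient errors do not vanish but $\{\zeta_k\}$ remains summable, the same proof bounds the whole tail of the gradient sequence.

**Corollary 3.1.** *Let Assumptions 3.1–3.3 and (3.1) hold. If $\sum_k\zeta_k<\infty$ and $\{\eta_k\}$ is bounded, then*

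$$\limsup_{k\to\infty}\|g_k\|\le10\limsup_{k\to\infty}\eta_k.$$

*Proof.* In the proof of Theorem 3.1, the condition $\eta_k\to0$ serves only to choose $K$. That choice is possible for every $\epsilon>5\limsup_k\eta_k$, and the proof then gives $\|g_k\|<2\epsilon$ for all large $k$. □

## 4. Conclusions

The global convergence theorem of Ruan and Yang follows, under its original hypotheses, from the standard acceptance criterion, a telescoping sum and the one-step recursion (3.4). The recursion bounds the regularization parameter at those iterations where the gradient is large, which is all that the gradient descent argument requires. With the function errors still dominated by a summable sequence, it also gives a complexity bound for gradient errors of order $k^{-1/2}$ and an asymptotic bound for bounded gradient errors.

## References

[1] R.G. Carter, On the global convergence of trust region algorithms using inexact gradient information, *SIAM J. Numer. Anal.*, **28** (1991), 251–265.

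[2] C. Cartis, N.I.M. Gould, and Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I: Motivation, convergence and numerical results, *Math. Program.*, **127** (2011), 245–295.

[3] A.R. Conn, N.I.M. Gould, and Ph.L. Toint, *Trust-Region Methods*, SIAM, 2000.

[4] F.E. Curtis, Z. Lubberts, and D.P. Robinson, Concise complexity analyses for trust-region methods, *arXiv:1802.07843*, 2018.

[5] J. Hu, A. Milzarek, Z. Wen, and Y. Yuan, Adaptive quadratically regularized Newton method for Riemannian optimization, *SIAM J. Matrix Anal. Appl.*, **39** (2018), 1181–1207.

[6] C. Kanzow and D. Steck, Regularization of limited memory quasi-Newton methods for large-scale nonconvex minimization, *arXiv:1911.04584*, 2019.

[7] P. Manns, Convergence of trust-region algorithms in metric spaces, *arXiv:2412.11991*, 2024.

[8] M.J.D. Powell, Convergence properties of a class of minimization algorithms, in: *Nonlinear Programming 2*, Academic Press, (1975), 1–27.

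[9] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity, *arXiv:2606.30202*, 2026.

[10] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part II: Second-order convergence and asymptotic radius behaviour, *arXiv:2610.26137*, 2026.

[11] H. Ruan and W.H. Yang, Adaptive regularized quasi-Newton method using inexact first-order information, *J. Comput. Math.*, published online 2023, doi:10.4208/jcm.2306-m2022-0279.

[12] G.A. Shultz, R.B. Schnabel, and R.H. Byrd, A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties, *SIAM J. Numer. Anal.*, **22** (1985), 47–67.

[13] S. Sun and J. Nocedal, A trust region method for the optimization of noisy functions, *arXiv:2201.00973*, 2022.

[14] S.W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, PhD Thesis, Cornell University, 1975.
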